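# The Capacity of Hard Parameter Sharing for Gaussian Linear Tasks with a Common Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

How many tasks can a shared representation hold before they compete, and do bad local minima appear before that point? We study $t$ noisy linear regression tasks in dimension $p$, trained with the squared loss through a shared linear layer of width $r$. The layer has $r(p-r)$ degrees of freedom, and a task with $n_i$ samples places $(\min(n_i,p)-r)_+$ conditions on it. We prove that this count is sharp for independent Gaussian covariates with a common covariance, however much the task models differ. If the conditions outnumber the degrees of freedom, then almost surely every task with $n_i>r$ misses its single-task optimum at every local minimum. If they fall short by a margin of order $\sqrt{t\,r(p-r)}$, up to a logarithmic factor, then with high probability all tasks can be fitted at once, and *every* second-order stationary point fits them. For equal sample sizes $n\le(1-\tau)p$, this determines the critical width up to $O(\sqrt{r/\tau})$ units. A small covariate shift costs an extra margin that is quadratic in the shift. A large shift can create spurious local minima while nearly a third of the capacity is unused.

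## 1 Introduction

Hard parameter sharing trains a shared body $B\in\mathbb R^{p\times r}$ and heads $W_1,\dots,W_t\in\mathbb R^r$ by minimizing

$$f(B,W)=\sum_{i=1}^t\|X_iBW_i-Y_i\|^2, \tag{1.1}$$

where $X_i\in\mathbb R^{n_i\times p}$ and $Y_i\in\mathbb R^{n_i}$ are the data of task $i$. The bias-variance theory of [1, 2] asks whether sharing helps a target task. The analysis in [1] starts from an observation of Wu, Zhang and Ré [3]: if $r\ge t$, every task can keep its own solution, so the body has to be narrow for transfer to occur.

The rule $r\ge t$ is exact when every task has at least $p$ samples. It is far from exact for many small tasks, which is the usual reason to share a representation. We ask two questions about this regime. At what width do the tasks begin to compete? Above that width, can a local minimum of (1.1) still sacrifice some of them?

Counting parameters suggests an answer but does not prove it. With the heads frozen, the model can fit at most $rp$ generic labels, and with the body frozen, at most $rt$. The full model has $r(p+t-r)$ parameters, nearly twice as many when $t=p\gg r$. Using all of them means solving a nearly square system of bilinear equations, which need not have a real solution. Landscape arguments based on restricted isometry do not apply, because there are fewer samples than parameters.

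**Main results.** For Gaussian covariates with a common covariance, the parameter count answers both questions, up to an explicit margin (Theorem 3.1). The margin is a vanishing fraction of the capacity whenever $r(p-r)/t$ grows faster than $1+\log(1+t/(p-r))$. The theorem is non-asymptotic and allows arbitrary sample sizes and task models. Section 4 develops three consequences.

- For equal sample sizes $n\le(1-\tau)p$, the critical width is $\frac12\big(p+t-\sqrt{(p+t)^2-4nt}\big)$, up to $O(\sqrt{r/\tau})$ units. For $t=p$ and $n=p/2$ this is about $0.29p$. Freezing one layer requires $0.5p$, and the rule of [3] gives $p$.
- Covariate shift and model shift act differently. Model shift has no effect on the theorem. A sufficiently large covariate shift can create spurious local minima well inside the capacity.
- Uniformly random special Schubert problems have real solutions with high probability, provided their expected dimension exceeds the same margin.

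The main tool is a bound on the probability that a sum of Gaussian bilinear forms is positive definite (Lemma 3.2). It needs no assumption on conditioning, so it applies at all critical points.

## 2 Preliminaries

Throughout, $1\le r<p$. At a point $(B,W)$, write

$$\theta_i=BW_i,\qquad e_i=X_i\theta_i-Y_i,\qquad g_i=X_i^\top e_i .$$

We say that task $i$ is *fitted* if $g_i=0$, that is, if $\theta_i$ is a single-task least squares solution. For $X_i$ of full rank, this means $X_i\theta_i=Y_i$ when $n_i\le p$, and $\theta_i=\hat\beta_i^{\rm STL}:=(X_i^\top X_i)^{-1}X_i^\top Y_i$ when $n_i\ge p$. A point that fits all tasks is a global minimum.

For a direction $(\dot B,\dot W)$, put $\dot\theta_i=\dot BW_i+B\dot W_i$. Then

$$f(B+u\dot B,W+u\dot W)=f(B,W)+2u\sum_i g_i^\top\dot\theta_i+u^2\mathcal H+O(u^3),$$

$$\mathcal H=\sum_i\Big(\|X_i\dot\theta_i\|^2+2g_i^\top\dot B\dot W_i\Big). \tag{2.1}$$

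A *second-order stationary point* has zero gradient and $\mathcal H\ge0$ in all directions. Every local minimum is such a point.

Call task $i$ *large* if $n_i>r$. Define the *capacity*, the *load* of task $i$, and the *slack* by

$$d=r(p-r),\qquad k_i=(\min(n_i,p)-r)_+,\qquad s=d-\sum_i k_i .$$

**Assumption 2.1.** The rows of $X_1,\dots,X_t$ are independent, and those of $X_i$ have law $\mathcal N(0,\Sigma_i)$. For some $\kappa\ge1$, some $\Sigma\succ0$ and some scalars $\lambda_i>0$,

$$\lambda_i\Sigma\preceq\Sigma_i\preceq\kappa\lambda_i\Sigma .$$

The labels are $Y_i=X_i\beta_i+\varepsilon_i$ with arbitrary deterministic $\beta_i$. The noise $(\varepsilon_1,\dots,\varepsilon_t)$ is independent of the covariates and has a density.

The parameter $\kappa$ measures covariate shift. A common covariance gives $\kappa=1$.

**Notations.** We set

$$\ell=1+\log\Big(1+\frac{t}{p-r}\Big),\qquad N=\sum_i n_i+r(p+t).$$

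We write $\|\cdot\|$ for the Euclidean and operator norms, $A^+$ for the pseudoinverse, and $\operatorname{col}A$ for the column space. For a set $I$ of tasks, $f_I$ and $\mathcal H_I$ are the sums (1.1) and (2.1) restricted to $I$, and $\Theta_I=(\theta_i)_{i\in I}$.

## 3 A Technical Tool to Determine the Capacity

**Theorem 3.1.** *There is an absolute constant $c_0$ such that the following holds under Assumption 2.1. Almost surely $f$ attains its minimum. Moreover:*

*(a) If $s<0$, then almost surely no second-order stationary point fits any large task.*

*(b) If*

$$s\ \ge\ c_0\sqrt{t\,d\,\ell}+c_0(\kappa-1)^2N, \tag{3.1}$$

*then with probability at least $1-2e^{-d}$, every second-order stationary point fits all tasks and is therefore a global minimum.*

For example, let $\kappa=1$ and let $t$, $r$ and $p-r$ be proportional to $p$. The capacity is then of order $p^2$, while the gap between (a) and (b) is of order $p^{3/2}$.

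We outline the proof of (b). Minimizing over the heads leaves a function of the subspace $\operatorname{col}B$. A multihomogeneous Bézout bound shows that it has at most $e^{O(d\ell)}$ nondegenerate critical points. At each subspace, at least $s$ directions leave all fitted values unchanged to first order. The curvature in those directions depends on a Gaussian block of the data that does not enter the gradient. The following lemma shows that this curvature is very unlikely to be positive definite.

**Lemma 3.2.** *Let $\alpha_i\in\mathbb R^{a\times m}$, $\gamma_i\in\mathbb R^{b\times m}$ and $M_i\in\mathbb R^{a\times b}$ be deterministic, for $1\le i\le t$, with $\sum_i\|M_i\|^2\le m/800$. Let $\Gamma_i$ be independent $a\times b$ matrices with independent standard Gaussian entries. Then the quadratic form*

$$q(x)=\sum_{i=1}^t(\alpha_ix)^\top(M_i+\Gamma_i)(\gamma_ix)$$

*is positive definite on $\mathbb R^m$ with probability at most $\exp\big(-m^2/(12800\,t)\big)$.*

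When $s^2/t$ is a large multiple of $d\ell$, this probability outweighs the number of critical points. Appendix A.2 makes the comparison rigorous, and Appendix C proves the lemma.

**Extension.** Degenerate critical points and minimizing sequences that escape to infinity need a separate argument. That argument does not use Gaussianity, and it gives the following result under any covariate shift.

**Theorem 3.3.** *If the data $(X_i,Y_i)_{i\le t}$ have a joint density, then almost surely:*

*(a) $f$ attains its minimum.*

*(b) At each second-order stationary point, the set of unfitted tasks is either empty or the set of all large tasks.*

*(c) If $s<0$, no point fits all large tasks.*

*(d) If $\sum_{i\text{ large}}\min(n_i,p)\le rp$, every second-order stationary point fits all tasks.*

When all $n_i\ge p$, parts (c) and (d) recover the threshold $r=t$. Part (d) is also close to the parameter count when $t\ll p$. Theorem 3.1(b) is needed when the heads carry a substantial share of the parameters. The proof of Theorem 3.3 is in Appendix A.1.

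## 4 Theoretical Implications

The propositions in this section are proved in Appendix B.

### 4.1 The Onset of Transfer

**Critical width.** For tasks of equal size, Theorem 3.1 has an explicit form.

**Proposition 4.1.** *Suppose Assumption 2.1 holds with $\kappa=1$, and $n_i=n\le(1-\tau)p$ for all $i$, where $\tau>0$. Let*

$$r_\star=\tfrac12\Big(p+t-\sqrt{(p+t)^2-4nt}\Big).$$

- *If $r<r_\star$, then almost surely every task has positive training loss at every local minimum.*
- *If $r\ge r_\star+2c_0\sqrt{r/\tau}$, then with probability at least $1-2e^{-d}$, the minimum of $f$ is zero and every local minimum attains it.*

**The target task.** Suppose the target has $n_t\ge p$, as in [1], and the sources have arbitrary sizes. In case (b) of Theorem 3.1, with the stated probability, every local minimum returns exactly $\hat\beta_t^{\rm STL}$. There is then no transfer of either sign, although $r$ may be much smaller than $t$. In case (a), almost surely no local minimum returns $\hat\beta_t^{\rm STL}$. The theorem thus locates the widths at which a bias-variance tradeoff arises. It does not determine the sign of that tradeoff.

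### 4.2 Covariate Shift as a Cause of Spurious Minima

The models $\beta_i$ do not appear in (3.1). The dependence on the covariances cannot be removed.

**Proposition 4.2.** *Let $r\ge8$ be a power of two, $p=4r$ and $t=3r$, so that $d=3r^2$. There is an instance of Assumption 2.1, for some finite $\kappa$ depending on $r$, with $s=r^2-2r$ and the following property. With probability at least $0.99$, the minimum of $f$ is zero and $f$ has a local minimum of positive value.*

Here $s$ is of order $r^2$, while the first term of (3.1) is of order $r^{3/2}$. For large $r$, the same sample sizes with a common covariance give no spurious local minimum, with high probability.

### 4.3 Real Solutions of Random Schubert Problems

Fitting a task is a special Schubert condition on $\operatorname{col}B$. This gives a consequence in real algebraic geometry.

**Proposition 4.3.** *Let $1\le k_i\le p-r$, and let $L_1,\dots,L_t\subset\mathbb R^p$ be independent uniformly random subspaces of dimensions $p-r-k_i+1$. If $\sum_ik_i\le d-c_0\sqrt{td\ell}$, then with probability at least $1-2e^{-d}$, some real $r$-dimensional subspace meets every $L_i$ nontrivially.*

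## 5 Implications for Multi-Task Training

**Task weights.** Multiplying the task losses by fixed positive weights changes the scalars $\lambda_i$ and the noise, but not $\kappa$. Theorem 3.1 therefore applies to each fixed weighting, with the same threshold.

**Gradient flow.** A bounded gradient flow trajectory of a polynomial converges to a critical point [19]. The initial points that converge to a critical point with a negative Hessian eigenvalue form a null set [20]. Hence, on the event of Theorem 3.1(b), gradient flow from almost every initial point either is unbounded or converges to a point that fits all tasks.

**Limitations.** We do not exclude unbounded trajectories or bound the running time. We also do not claim that the margin in (3.1) is optimal, and our constant $c_0=3\cdot10^4$ is not optimized.

## 6 Related Work

**Multi-task learning.** The width rule $r\ge t$ is due to [3] and remains the dividing line in recent work on shared covariates [4]. Precise risk formulas are available for pooled and ridge-coupled estimators [2, 5, 6], and sharp rates for estimating a shared subspace [7]. To our knowledge, neither the capacity of (1.1) with many small tasks nor its landscape near capacity was known.

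**Optimization landscapes.** With identical covariates, the absence of spurious minima goes back to Baldi and Hornik [8]. Results for matrix sensing [9] and for shared representations [10] assume a low-rank truth and more samples than parameters. Theorem 3.3(d) is in the spirit of the generic guarantees for Burer–Monteiro factorizations [11], and Proposition 4.2 parallels the counterexamples of [12].

**Techniques.** The closest result is that of Montanari and Subag [13]. They solve nearly square systems of independent, rotationally invariant Gaussian polynomials on a sphere, and we borrow their idea of seeking negative curvature in the kernel of the Jacobian. In (1.1), each equation involves a single head, the domain is not compact, and the relevant Hessian can be arbitrarily ill-conditioned. Combining the Kac–Rice formula with the rarity of definite Gaussian matrices appears in Gayet and Welschinger [14]. The normalization in the proof of Lemma 3.2 is a form of operator scaling [15].

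**Real solutions.** Sottile [16] showed that special Schubert problems can have all their solutions real. Bürgisser and Lerario [17] study expected numbers of real solutions of random Schubert problems, which do not by themselves give existence with high probability. In matrix completion, the real rank can exceed the complex generic rank on an open set of data [18].

## A Supplementary Materials for the Technical Results

### A.1 Proof of Theorem 3.3

A statement holds for *generic* data if it fails only on a Lebesgue null set. The exceptional sets below are semialgebraic, hence measurable, so Fubini's theorem applies to them. We assume that all $X_i$ have full rank.

We use parametric transversality [21] in the following form. Let $\Psi(z,\omega)$ be smooth on an open set, with $\partial_\omega\Psi$ onto at every zero. Then for almost every $\omega$, the map $\partial_z\Psi$ is onto at every zero of $\Psi(\cdot,\omega)$.

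Let $(R_i,b_i)=(X_i,Y_i)$ if $n_i\le p$, and $(R_i,b_i)=(\mathrm{Id},\hat\beta^{\rm STL}_i)$ otherwise. Task $i$ is fitted exactly when $R_i\theta_i=b_i$, and $\ker R_i=\ker X_i$. For a set $J$ of tasks, define

$$\mathcal Z_J=\{(B,W):\operatorname{rank}B=r,\ \ W_j\ne0\text{ and }X_jBW_j=0\text{ for all }j\in J\}.$$

These sets describe limits in which the heads in $J$ diverge.

**Lemma A.1.** *Fix a nonempty set $I$ and a rank $\rho$. View $f_I$ as a function of $\Theta_I$ on the manifold of matrices of rank $\rho$. For generic data of the tasks in $I$, every critical point with $e_i\ne0$ for all $i\in I$ is nondegenerate. In particular, there are countably many such points.*

*Proof.* The differential along a tangent vector $\dot\Theta_I$ is $2\sum_ie_i^\top X_i\dot\theta_i$. Vary the data by $\dot X_i=e_i\dot\theta_i^\top$ and $\dot Y_i=\dot X_i\theta_i$. The residuals stay fixed, and the expression changes at rate $2\sum_i\|e_i\|^2\|\dot\theta_i\|^2$. This is positive for $\dot\Theta_I\ne0$, so the derivative of the gradient with respect to the data is onto. Apply parametric transversality. ∎

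**Lemma A.2.** *Fix subspaces $V_0\subset V_1\subset\mathbb R^p$ and disjoint sets $J,K$ of tasks. For generic data of the tasks in $J\cup K$, the following holds. If $(B,W)\in\mathcal Z_J$ fits the tasks in $K$ and $V_0\subset\operatorname{col}B\subset V_1$, then*

$$(\dot B,\dot W_{J\cup K})\mapsto\big((X_j\dot\theta_j)_{j\in J},\,(R_k\dot\theta_k)_{k\in K}\big)$$

*is onto. It remains onto when we require that $\operatorname{col}\dot B\subset V_1$ and that $\dot Bw=0$ whenever $Bw\in V_0$.*

*Proof.* The statement is invariant under a change of basis in $\mathbb R^r$. We may therefore take the first columns of $B$ to be a fixed basis of $V_0$. The other columns, which lie in $V_1$, and the heads then range over an open subset of a vector space.

Consider the map $\big((X_j\theta_j)_{j\in J},(R_k\theta_k-b_k)_{k\in K}\big)$. Its derivative in $\big((X_j)_{j\in J},(Y_k)_{k\in K}\big)$ is onto, since $\theta_j\neq0$ and $Y_k\mapsto b_k$ is onto. Apply parametric transversality. ∎

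Take $V_0=0$, $V_1=\mathbb R^p$ and $K=J^c$. By the implicit function theorem, we can move to a point with $X_j\theta_j=uY_j$ for all $j\in J$ and some $u\ne0$, while keeping the tasks in $K$ fitted. Dividing the heads in $J$ by $u$ shows that, for generic data,

$$\text{if a point of }\mathcal Z_J\text{ fits all tasks outside }J,\text{ then some point fits all tasks.} \tag{A.1}$$

For an $r$-dimensional subspace $V$, define the reduced loss

$$F(V)=\sum_{i\text{ large}}\ \min_{\theta\in V}\|X_i\theta-Y_i\|^2 .$$

It is smooth on the open set $\mathcal U$ of subspaces on which $X_i$ is injective for every large task $i$. A *nondegenerate minimum* of $F$ is a point of $\mathcal U$ with zero gradient and positive definite Hessian.

**Lemma A.3.** *For generic data the following holds for every $J$. Let $(B,W)\in\mathcal Z_J$ satisfy $\nabla f_{J^c}=0$. Suppose $\mathcal H_{J^c}\ge0$ on all directions with $X_j\dot\theta_j=0$ for $j\in J$, and suppose the set $I=\{i\notin J:g_i\ne0\}$ is nonempty. Then:*

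1. *$I$ is the set of all large tasks.*
2. *$\Theta_I$ has rank $r$, and $\mathcal H_I>0$ whenever $\dot\Theta_I\neq0$.*
3. *$V=\operatorname{col}B$ is a nondegenerate minimum of $F$.*

*Proof.* Let $K=(I\cup J)^c$. The first-order conditions are $B^\top g_i=0$ for $i\in I$, and $\sum_{i\in I}g_iW_i^\top=0$. They show that $\Theta_I$ is a critical point of $f_I$ among matrices of its own rank $\rho$.

By Lemma A.1, $\Theta_I$ belongs to a countable list determined by the data of $I$. So does the pair

$$V_0=\operatorname{col}\Theta_I,\qquad V_1=\{g_i:i\in I\}^\perp,$$

which satisfies $V_0\subset V\subset V_1$. By Fubini's theorem, we may assume that the data outside $I$ are generic for each pair in the list.

Suppose $\rho<r$. Choose $a\ne0$ orthogonal to all $W_i$ with $i\in I$, and choose $i_0\in I$. Start from $\dot B=g_{i_0}a^\top$ and $\dot W=0$. By Lemma A.2, we can add a correction of the restricted form so that $X_j\dot\theta_j=0$ for all $j\in J\cup K$. The corrected direction still satisfies

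$$\dot BW_i=0\quad(i\in I),\qquad g_{i_0}^\top\dot B=\|g_{i_0}\|^2a^\top .$$

Now set $\dot W_{i_0}=-\epsilon a$. By (2.1),

$$\mathcal H_{J^c}=\epsilon^2\|X_{i_0}Ba\|^2-2\epsilon\|g_{i_0}\|^2\|a\|^2,$$

which is negative for small $\epsilon>0$. This contradiction shows that $\rho=r$, so $V=V_0$ belongs to the list.

Consider a task $j\notin I$, whose data are generic for $V$. If it were large, then $X_j$ would be injective on $V$ and $b_j\notin R_jV$. It could then belong to neither $J$ nor $K$. Hence $n_j\le r$, and generically $X_jV=\mathbb R^{n_j}$. Every direction $(\dot B,\dot W_I)$ therefore extends to one with $X_j\dot\theta_j=0$ for all $j\notin I$. It follows that $\mathcal H_I\ge0$.

The map $(B,W_I)\mapsto\Theta_I$ is a submersion onto the matrices of rank $r$ at our point. Thus the Hessian of $f_I$ on that manifold is positive semidefinite, and by Lemma A.1 it is definite. This proves claim 2.

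Varying a single head shows that $X_i$ is injective on $V$ for $i\in I$. Since $e_i\ne0$ is orthogonal to $X_iV$, we get $n_i>r$. This proves claim 1.

Near $V$, the map from a subspace to its optimal predictors is a smooth section of $\Theta_I\mapsto\operatorname{col}\Theta_I$, hence an immersion. The function $F$ is its composition with $f_I$. This proves claim 3. ∎

**Proof of part (b).** Consider a second-order stationary point with some $g_{i_0}\ne0$. Suppose $Ba=0$ for some $a\neq0$. Take $\dot B=-\epsilon g_{i_0}a^\top$ and $\dot W_{i_0}=a$, with the other heads fixed. Then $\mathcal H=O(\epsilon^2)-2\epsilon\|g_{i_0}\|^2\|a\|^2<0$ for small $\epsilon>0$. Hence $B$ has rank $r$, and Lemma A.3 applies with $J=\emptyset$. This proves (b). It also shows that, for generic data,

$$\text{a second-order stationary point with an unfitted task yields a nondegenerate minimum of }F. \tag{A.2}$$

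**Proof of part (c).** Suppose some point fits the set $K$ of large tasks. We may take $B$ of rank $r$. Apply Lemma A.2 with $J=\emptyset$, $V_0=0$ and $V_1=\mathbb R^p$. The map there is onto, and its kernel contains the $r^2$-dimensional space of directions $(BA,-AW_K)$. Thus $\sum_{K}\min(n_i,p)\le rp+r|K|-r^2$, which says that $s\ge0$.

**Proof of part (d).** Suppose a second-order stationary point leaves a task unfitted, so that Lemma A.3 applies. The map $\dot B\mapsto(X_i\dot BW_i)_{i\in I}$ takes values in $\bigoplus_I\operatorname{col}X_i$, which has dimension at most $rp$. Its image is orthogonal to $(e_i)_{i\in I}$ by stationarity. Since $g_i\ne0$, the image is a proper subspace, and so the kernel contains some $\dot B\ne0$. The direction $(\dot B,0)$ has $\mathcal H_I=0$ and $\dot\Theta_I\ne0$. This contradicts claim 2.

**Proof of part (a).** It suffices to treat the case where all tasks are large. Indeed, once a minimizer with $\operatorname{rank}B=r$ is fixed for the large tasks, $X_jB$ is generically onto for every other task $j$.

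Let $v_J=\inf_{\mathcal Z_J}f_{J^c}$ and $v=\min_Jv_J$. Then $v\le v_\emptyset=\inf f$. Take a minimizing sequence for a set $J_0$ with $v_{J_0}=v$. Normalize it so that $B$ has orthonormal columns and the heads in $J_0$ have unit length.

Along a subsequence, $B$ converges, and each head either converges or diverges with a convergent direction. Add the diverging heads to $J_0$ to form $J$, and replace them by their limiting directions. Their losses stay bounded, so the limit lies in $\mathcal Z_J$. It satisfies $f_{J^c}\le v$. Hence $v_J=v$ is attained. If $J=\emptyset$, we are done.

Suppose $J\ne\emptyset$. By Lemma A.2 with $K=\emptyset$, the constraints defining $\mathcal Z_J$ are regular. A minimizer therefore has multipliers $\mu=(\mu_j)_{j\in J}$ with

$$df_{J^c}=\sum_{j\in J}\mu_j^\top X_j\dot\theta_j .$$

This constrained problem does not involve $Y_J$, so we can choose its minimizer before $Y_J$. For generic data, it follows that either $\mu=0$ or $\sum_j\mu_j^\top Y_j\ne0$.

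Take a smooth curve through this minimizer with $X_j\theta_j=uY_j$ for $j\in J$, and divide those heads by $u\neq0$. The resulting points have

$$f=v+u\sum_j\mu_j^\top Y_j+O(u^2).$$

Since $f\ge v$ for both signs of $u$, we conclude that $\mu=0$. The minimizer then satisfies the first- and second-order hypotheses of Lemma A.3. Claim 1 cannot hold, because $J$ contains a large task. Therefore all tasks outside $J$ are fitted. By (A.1), some point fits all tasks, and that point is a global minimum. ∎

### A.2 Proof of Theorem 3.1

The data have a density, so attainment and part (a) follow from Theorem 3.3. By (A.2), part (b) follows once we show that $F$ has a nondegenerate minimum with probability at most $2e^{-d}$.

Changing coordinates, we may assume $\Sigma=\mathrm{Id}$. Sums below run over the large tasks, of which there are at most $t$. Take $c_0=3\cdot10^4$. Since $s\le d\le N$, condition (3.1) implies

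$$\kappa\le2,\qquad s\ge2t,\qquad 16(\kappa-1)^2N\le s/1600 . \tag{A.3}$$

**Part I: A uniform norm bound.** Let $P_V$ be the orthogonal projection onto $V$, and put $\Xi(V)=\sum_i\|X_iP_V\|^2/\lambda_i$. Then $\sup_V\Xi(V)^{1/2}$ is at most the supremum of the trilinear form

$$\sum_i\lambda_i^{-1/2}y_i^\top X_iBw_i\quad\text{over}\quad\sum_i\|y_i\|^2\le1,\ \ \|B\|\le1,\ \ \max_i\|w_i\|\le1 .$$

The three unit balls have total dimension at most $N$. They have $1/6$-nets whose product has at most $13^N$ points, and the supremum is at most twice the maximum over this product. Each value is a centered Gaussian of variance at most $2$. A union bound at level $\sqrt{15N}$ gives

$$\mathbb P\big(\sup_V\Xi(V)>60N\big)\le13^Ne^{-15N/4}\le e^{-N}. \tag{A.4}$$

**Part II: The gradient and the curvature.** The $r$-dimensional subspaces are covered by $\binom pr\le2^d$ coordinate charts. Up to a permutation of coordinates, each chart is

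$$V=\operatorname{col}B,\qquad B=\begin{pmatrix}\mathrm{Id}\\ C\end{pmatrix},\qquad C\in\mathbb R^{(p-r)\times r}.$$

We regard $F$ as a function of $C$. Put $E=\binom{0}{\mathrm{Id}}\in\mathbb R^{p\times(p-r)}$, $\Lambda=B^+E$ and $E_\perp=E-B\Lambda$. The columns of $E_\perp$ form a basis of $V^\perp$. The curve $\operatorname{col}(B+uE_\perp\Delta)$ has chart coordinate $C+u\Delta+u^2\Delta\Lambda\Delta+O(u^3)$. Let $\mathcal Q(\Delta)$ be the coefficient of $u^2$ in $F$ along this curve, so that

$$\mathcal Q(\Delta)=\tfrac12\nabla^2F[\Delta,\Delta]+\langle\nabla F,\Delta\Lambda\Delta\rangle . \tag{A.5}$$

For $V\in\mathcal U$, define

$$A_i=X_iB,\qquad T_i=X_iE_\perp,\qquad P_i=\mathrm{Id}-A_iA_i^+ .$$

The optimal head is $W_i=A_i^+Y_i$, with residual $e_i=-P_iY_i$. Put $\nu_i=T_i^\top e_i=(P_iT_i)^\top e_i$. Along the curve, with head $W_i+uw+O(u^2)$, the loss of task $i$ is

$$\|e_i\|^2+2u\,\nu_i^\top\Delta W_i+u^2\big(\|T_i\Delta W_i+A_iw\|^2+2\nu_i^\top\Delta w\big)+O(u^3).$$

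Minimizing over $w$ gives $\nabla F=2\sum_i\nu_iW_i^\top$ and

$$\mathcal Q(\Delta)=\sum_i\Big(\|P_iT_i\Delta W_i\|^2-2\nu_i^\top\Delta A_i^+T_i\Delta W_i-\|(A_i^+)^\top\Delta^\top\nu_i\|^2\Big). \tag{A.6}$$

The block $A_i^+T_i$ enters the curvature linearly and does not enter the gradient.

**Part III: Conditioning at a fixed subspace.** Fix a deterministic $C$. Almost surely $V\in\mathcal U$. Gaussian regression gives

$$T_i=A_iD_i+Z_iS_i,\qquad D_i=(B^\top\Sigma_iB)^{-1}B^\top\Sigma_iE_\perp ,$$

where $S_i$ is deterministic and invertible, and $Z_i$ is a standard Gaussian matrix independent of $A_i$. Expanding $\beta_i$ in the columns of $B$ and $E_\perp$ shows that $X_i\beta_i$ is a function of $A_i$ and $Z_ih_i$, for a deterministic unit vector $h_i$.

Let $\mathcal G$ be the $\sigma$-algebra generated by all $A_i$, $Z_ih_i$, $P_iZ_i$ and $\varepsilon_i$. Then $Y_i$, $W_i$, $P_iT_i$, $\nu_i$, $\nabla F$ and $\Xi(V)$ are $\mathcal G$-measurable. Put $O_i=A_i(A_i^\top A_i)^{-1/2}$. Given $\mathcal G$, the matrices $O_i^\top Z_i(\mathrm{Id}-h_ih_i^\top)$ have the joint law of $\Gamma_i(\mathrm{Id}-h_ih_i^\top)$, with independent standard Gaussian $\Gamma_i$.

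Consider the $\mathcal G$-measurable subspace

$$\mathcal K=\{\Delta:\ P_iT_i\Delta W_i=0\text{ and }h_i^\top S_i\Delta W_i=0\text{ for all }i\}.$$

Since $\operatorname{rank}(P_iT_i)\le k_i$, we have $\dim\mathcal K\ge s-t\ge s/2$. For $\Delta\in\mathcal K$, equation (A.6) gives

$$\mathcal Q(\Delta)\le\sum_i\alpha_i(\Delta)^\top\big(M_i+O_i^\top Z_i\big)\gamma_i(\Delta),$$

where

$$\alpha_i(\Delta)=-2(A_i^+O_i)^\top\Delta^\top\nu_i,\qquad\gamma_i(\Delta)=S_i\Delta W_i,\qquad M_i=O_i^\top A_iD_iS_i^{-1}.$$

These maps and matrices are $\mathcal G$-measurable. Because $\gamma_i(\Delta)\perp h_i$ on $\mathcal K$, the conditional law of the right side is that of the form in Lemma 3.2.

We next bound $M_i$. Let $U$ be an orthonormal basis of $V$, and let $y=E_\perp x$. Since $U^\top y=0$,

$$\|BD_ix\|=\Big\|(U^\top\Sigma_iU)^{-1}U^\top\Big(\Sigma_i-\tfrac{\kappa+1}2\lambda_i\,\mathrm{Id}\Big)y\Big\|\le\tfrac{\kappa-1}{2}\|y\| .$$

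Also $\|S_ix\|^2=\min_{z\in V}(y-z)^\top\Sigma_i(y-z)\ge\lambda_i\|y\|^2$. Therefore

$$\sum_i\|M_i\|^2\le\tfrac14(\kappa-1)^2\,\Xi(V).$$

Let $\mathcal E(C)$ be the event that $\mathcal Q$ is positive definite and $\Xi(V)<64N$. By (A.3), the bound $\Xi(V)<64N$ implies $\sum_i\|M_i\|^2\le\dim\mathcal K/800$. Lemma 3.2 now gives

$$\mathbb P\big(\mathcal E(C)\mid\mathcal G\big)\le\eta:=\exp\big(-s^2/(51200\,t)\big). \tag{A.7}$$

By (A.5) and (A.6), $\det\nabla^2F$ is, given $\mathcal G$, a polynomial of degree at most $d$ in the Gaussian matrices $\Gamma_i$. Any such polynomial $P$ satisfies $\|P\|_{L^4}\le3^{d/2}\|P\|_{L^2}$ by hypercontractivity [22]. Hölder's inequality then gives $\|P\|_{L^2}\le3^d\|P\|_{L^1}$. Combining this with (A.7) and the Cauchy–Schwarz inequality,

$$\mathbb E\big[|\det\nabla^2F|\,\mathbf 1_{\mathcal E(C)}\mid\mathcal G\big]\le3^d\sqrt\eta\ \mathbb E\big[|\det\nabla^2F|\mid\mathcal G\big]. \tag{A.8}$$

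**Part IV: Counting.** Fix the data and a matrix $\xi$. A solution of $\nabla F(C)=\xi$ with invertible Hessian gives a solution $(C,W)$ of

$$\partial_Cf_{\rm large}=\xi,\qquad\partial_Wf_{\rm large}=0,$$

where $f_{\rm large}$ is the loss of the large tasks. The Jacobian of this system is invertible, because its $W$-block is positive definite and its Schur complement is $\nabla^2F$. The solution is therefore isolated over $\mathbb C$.

Let $t'\le t$ be the number of large tasks. In the variables $(C,W)$, the system has $d$ equations of bidegree at most $(1,2)$ and $rt'$ equations of bidegree at most $(2,1)$. The multihomogeneous Bézout theorem [23] bounds its isolated solutions by the coefficient of $x^dy^{rt'}$ in $(x+2y)^d(2x+y)^{rt'}$. That coefficient is

$$\sum_j\binom dj\binom{rt'}j4^j\le4^d\binom{d+rt}{d}\le4^de^{d\ell}.$$

Let $\phi_\epsilon$ be the uniform probability density on the ball of radius $\epsilon$ about $0$ in $\mathbb R^d$. Integrate over the part of the chart that lies in $\mathcal U$. By the area formula,

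$$\int|\det\nabla^2F|\,\phi_\epsilon(\nabla F)\,dC\le4^de^{d\ell}. \tag{A.9}$$

Let $\mathcal I_\epsilon$ be the same integral with the factor $\mathbf 1_{\mathcal E(C)}$ inserted. At each $C$, the gradient is $\mathcal G$-measurable. Tonelli's theorem, (A.8) and (A.9) thus give

$$\mathbb E\,\mathcal I_\epsilon\le12^de^{d\ell}\sqrt\eta .$$

Suppose the chart contains a nondegenerate minimum with $\Xi(V)\le60N$. By (A.5) and continuity, $\mathcal E(C)$ holds on a neighborhood of it. On a smaller neighborhood, $\nabla F$ is a diffeomorphism onto a neighborhood of $0$. Hence $\mathcal I_\epsilon\ge1$ for all small $\epsilon$. By Fatou's lemma, this happens with probability at most $12^de^{d\ell}\sqrt\eta$.

Summing over the charts and using (A.4), the probability that $F$ has a nondegenerate minimum is at most

$$e^{-N}+24^de^{d\ell}\exp\Big(-\frac{s^2}{102400\,t}\Big)\le2e^{-d},$$

where we used $s^2\ge c_0^2td\ell$ and $\ell\ge1$. ∎

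## B Supplementary Materials for the Theoretical Implications

*Proof of Proposition 4.1.* For $r\le n$, the slack is $s=r(p+t-r)-nt$. This quadratic in $r$ has smaller root $r_\star$, and it is positive at $r=n$ and at $r=t$. Hence $r_\star<\min(n,t)$, and the first claim follows from Theorem 3.1(a).

If $r\ge\min(n,t)$, the second claim follows from parts (a) and (d) of Theorem 3.3. Otherwise $r\le(p+t)/2$, so

$$s=(r-r_\star)(p+t-r_\star-r)\ge\tfrac12(r-r_\star)\sqrt{(p+t)^2-4nt}\ge\tfrac12(r-r_\star)\sqrt\tau\,(p+t).$$

Moreover $d\ell\le r(p+t-r)$, so $\sqrt{td\ell}\le\sqrt r\,(p+t)$. Thus (3.1) holds. ∎

*Proof of Proposition 4.2.* We use the three-step XOR swap to make the tasks compute a matrix transpose. This turns an indefinite bilinear form into a sum of squares.

**Step 1: A system with no solution in a ball.** Index $\mathbb R^r$ by the group $\mathbb F_2^{\log_2r}$. Let $\delta_j$ be the standard basis vectors, let $\chi_j(a)=(-1)^{j\cdot a}$, and let $(U_jx)(a)=x(a+j)$. Write $\odot$ for the entrywise product. Split $\theta\in\mathbb R^{4r}$ into four blocks $\theta^0,\dots,\theta^3$. For each $j$ and a parameter $\eta\ge0$, define three tasks by the equations

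- (i) $\theta^0=\delta_j$, $\ \theta^2=U_j\theta^1$, $\ \theta^1(j)=0$;
- (ii) $\theta^0=\chi_j$, $\ \theta^3=\chi_j\odot\theta^2$;
- (iii) $\theta^0=\delta_j+U_j\theta^3$, $\ \theta^1(j)=-\eta$.

These have $2r+1$, $2r$ and $r+1$ independent equations, which we take as the sample sizes. Thus $\sum_ik_i=2r^2+2r$.

Let $B$ have blocks $\mathrm{Id},C_1,C_2,C_3$, and suppose that all the equations hold. Tasks (i) give $C_2(a,b)=C_1(a+b,b)$ and $C_1(j,j)=0$. Tasks (ii) and Fourier inversion give $C_3(a,b)=C_2(a,a+b)$. Hence $C_3(a,b)=C_1(b,a+b)$, which means

$$U_jC_3\delta_j=C_1^\top\delta_j .$$

For small $C_1$, the head of task (iii) is therefore $\delta_j+C_1^\top\delta_j+O(\|C_1\|_F^2)$. Its last equation reads $\|C_1^\top\delta_j\|^2+O(\|C_1\|_F^3)=-\eta$. Summing over $j$ gives

$$\|C_1\|_F^2+O(\|C_1\|_F^3)=-r\eta ,$$

with a constant that depends only on $r$.

Let $z_0$ be the solution at $\eta=0$ with $C=(C_1,C_2,C_3)=0$. We obtain a closed ball $\mathcal B$ about $z_0$ in $(C,W)$-space with two properties. For $\eta=0$, the only solution in $\mathcal B$ is $z_0$. For $\eta>0$, there is no solution in $\mathcal B$.

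**Step 2: A Gaussian instance.** Write task $i$ as $\bar X_i\theta=\bar Y_i(\eta)$, and let $\beta_i$ be any solution. Take $\Sigma_i=\bar X_i^\top\bar X_i+\zeta^2\mathrm{Id}$ and Gaussian noise of variance $\zeta^2$. We may write $X_i=Z_i\bar X_i+\zeta Z_i'$ with independent standard Gaussian matrices, where $Z_i$ is square and almost surely invertible.

As $\zeta\to0$, the loss converges uniformly on $\mathcal B$ to

$$f_\eta=\sum_i\|Z_i(\bar X_i\theta_i-\bar Y_i(\eta))\|^2 .$$

Almost surely $f_0(z_0)=0<\min_{\partial\mathcal B}f_0$, and $\min_{\mathcal B}f_\eta>0$ for all $\eta>0$. Choose first $\eta>0$ and then $\zeta>0$ sufficiently small. With probability at least $0.99$,

$$f(z_0)<\min_{\partial\mathcal B}f\qquad\text{and}\qquad\min_{\mathcal B}f>0 .$$

The minimum over $\mathcal B$ is then positive and is attained in the interior. It is a local minimum of (1.1), because any nearby body can be normalized to have top block $\mathrm{Id}$.

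**Step 3: A point of zero loss exists.** Let $L_i=\{\theta:X_i\theta\in\mathbb RY_i\}$, which almost surely has dimension $p-r-k_i+1$. By (A.1), it suffices to find an $r$-dimensional $V$ that meets every $L_i$ nontrivially.

We use the following description of the mod 2 cohomology of the real Grassmannian [24]. It is the ring of symmetric polynomials in $x_1,\dots,x_r$ over $\mathbb F_2$, modulo the Schur polynomials whose first part exceeds $p-r$. The $k$-th Stiefel–Whitney class of the bundle $\mathbb R^p/V$ is the complete symmetric polynomial $h_k$.

On the open set $\{V:V\cap L_i=0\}$, this bundle has a trivial subbundle of corank $k_i-1$, so $h_{k_i}$ vanishes there. If these open sets covered the Grassmannian, the cup product $\prod_ih_{k_i}$ would vanish. We show that it does not.

Since $r$ is a power of two, the product equals $P(x_1^r,\dots,x_r^r)$, where $P=h_{r+1}h_rh_1$. By the bialternant formula, it is nonzero in cohomology if its product with $\prod_{i<j}(x_i+x_j)$ contains a monomial with all exponents below $4r$. All exponents in the latter factor are below $r$, so no cancellation occurs. It thus suffices to find a monomial of $P$ with odd coefficient and all exponents at most $3$.

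Consider a monomial of degree $2r+1$ with exponents at most $3$, exactly $b\le3$ of which equal $2$. Modulo 2, its coefficient in $h_{r+1}h_r$ is the coefficient of $u^r$ in $((1+u)^2+u)^b(1+u)^{2r+1-2b}$, namely

$$\sum_j\binom bj\binom{2(r-j)+1}{r-j}\equiv b .$$

Here we used $r\ge8$ and the fact that $\binom{2m+1}m$ is odd exactly when $m+1$ is a power of two.

Choose $b\in\{0,1,2\}$ and an integer $c$ with $2b+3c=2r+1$. Then $c$ is odd and $1+b+c\le r$. Take a monomial with one exponent $1$, with $b$ exponents $2$, and with $c$ exponents $3$. Its coefficient in $P$ is

$$b+b(b-1)+c(b+1)\equiv1\pmod 2 .$$

Hence $\min f=0$ almost surely. ∎

*Proof of Proposition 4.3.* Take $n_i=r+k_i$, $\Sigma_i=\mathrm{Id}$, $\beta_i=0$ and independent standard Gaussian noise. By rotation invariance, the subspaces $\{\theta:X_i\theta\in\mathbb RY_i\}$ are independent and uniform, with the stated dimensions. With the stated probability, Theorem 3.1 provides a point that fits all tasks. Its predictors are nonzero vectors in these subspaces, and they span a space of dimension at most $r$. ∎

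## C Proof of Lemma 3.2

**Step 1: Normalization.** If some $x\ne0$ has $\sum_i\|\alpha_ix\|^2\|\gamma_ix\|^2=0$, then $q(x)=0$ and there is nothing to prove. Otherwise this sum is at least $c\|x\|^4$ for some $c>0$. On positive definite matrices, the function

$$\psi(P)=\sum_i\operatorname{Tr}(\alpha_iP\alpha_i^\top)\operatorname{Tr}(\gamma_iP\gamma_i^\top)-\log\det P$$

is then at least $c\|P\|^2-\log\det P$, so it has a minimizer $P$. Replace $\alpha_i$ and $\gamma_i$ by $\alpha_iP^{1/2}$ and $\gamma_iP^{1/2}$. This does not affect whether $q$ is positive definite, and it moves the minimizer to the identity. Stationarity and its trace give

$$\sum_i\Big(\|\gamma_i\|_F^2\,\alpha_i^\top\alpha_i+\|\alpha_i\|_F^2\,\gamma_i^\top\gamma_i\Big)=\mathrm{Id},\qquad\sum_i\|\alpha_i\|_F^2\|\gamma_i\|_F^2=\frac m2 . \tag{C.1}$$

Let $G=\sum_i\alpha_i^\top\Gamma_i\gamma_i$ and $H=(G+G^\top)/2$. The first identity says that $\mathbb E[GG^\top+G^\top G]=\mathrm{Id}$. We also have $H^2\preceq(GG^\top+G^\top G)/2$ and $\mathbb E\operatorname{Tr}G^2=\sum_i\|\alpha_i\gamma_i^\top\|_F^2\ge0$. Therefore

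$$\mathbb EH^2\preceq\tfrac12\mathrm{Id},\qquad\mathbb E\operatorname{Tr}H^2\ge\frac m4 . \tag{C.2}$$

**Step 2: Removing the dominant directions.** Let $k=\lfloor m/(8t)\rfloor$. Let $\Pi$ be the projection onto the orthogonal complement of the top $k$ right singular vectors of all the $\alpha_i$. Its corank is at most $m/8$, and

$$\|\alpha_i\Pi\|^2\le\frac{\|\alpha_i\|_F^2}{k+1}\le\frac{8t}{m}\|\alpha_i\|_F^2 . \tag{C.3}$$

Put $\bar H=\Pi H\Pi$. By (C.2), we have $\mathbb E\bar H^2\preceq\frac12\mathrm{Id}$ and

$$\mathbb E\operatorname{Tr}\bar H^2\ge\mathbb E\operatorname{Tr}H^2-2\,\mathbb E\|(\mathrm{Id}-\Pi)H\|_F^2\ge\frac m8 .$$

**Step 3: The negative part is large on average.** Write $\bar H=\sum_a\xi_aH_a$, with independent standard Gaussians $\xi_a$ and deterministic symmetric matrices $H_a$. Wick's formula and the inequality $\operatorname{Tr}(H_aH_bH_aH_b)\le\operatorname{Tr}(H_a^2H_b^2)$ give

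$$\mathbb E\operatorname{Tr}\bar H^4\le3\operatorname{Tr}\big[(\mathbb E\bar H^2)^2\big]\le\tfrac32\,\mathbb E\operatorname{Tr}\bar H^2 .$$

By Hölder's inequality,

$$\mathbb E\operatorname{Tr}|\bar H|\ge\frac{(\mathbb E\operatorname{Tr}\bar H^2)^{3/2}}{(\mathbb E\operatorname{Tr}\bar H^4)^{1/2}}\ge\sqrt{\tfrac23}\cdot\frac m8\ge\frac m{10}.$$

Let $\Psi$ be the sum of the absolute values of the negative eigenvalues of $\bar H$. Since $\bar H$ and $-\bar H$ have the same law, $\mathbb E\Psi\ge m/20$.

**Step 4: Concentration.** We have $\Psi=\max_{0\preceq U\preceq\Pi}\{-\operatorname{Tr}(UG)\}$. Each term is a linear function of $(\Gamma_i)_i$. By (C.1) and (C.3), its squared Lipschitz constant is

$$\sum_i\|\alpha_iU\gamma_i^\top\|_F^2\le\sum_i\|\alpha_i\Pi\|^2\|\gamma_i\|_F^2\le4t .$$

Gaussian concentration for Lipschitz functions yields

$$\mathbb P\Big(\Psi\le\frac m{40}\Big)\le\exp\Big(-\frac{(m/40)^2}{8t}\Big)=\exp\Big(-\frac{m^2}{12800\,t}\Big).$$

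Finally, suppose $q$ is positive definite. Then $-\operatorname{Tr}(UG)\le\sum_i\operatorname{Tr}(U\alpha_i^\top M_i\gamma_i)$ for every $U\succeq0$. By the Cauchy–Schwarz inequality and (C.1),

$$\Psi\le\sum_i\|M_i\|\,\|\alpha_i\|_F\|\gamma_i\|_F\le\sqrt{\frac m{800}}\sqrt{\frac m2}=\frac m{40}.$$

Together with the concentration bound, this proves the lemma. ∎
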